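# Locally Minimax Monotone Empirical Bayes Tests Based on Fitted Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the linear loss two-action problem in a continuous one-parameter exponential family, Gupta and Li (2001) obtained a monotone empirical Bayes test with regret $o((\ln n)^{3+\epsilon}/n)$. Under the same assumptions, we construct one monotone test that has the optimal rate at each individual prior. Its regret is at most an absolute constant times the minimax regret of a statistician who is told the marginal distribution function to within $n^{-1/2}$. No shape condition on the family is needed.

The regret is $O((\ln n)^3/n)$ for every prior, $O((\ln n/\ln\ln n)^3/n)$ for priors with bounded support, and $O(1/n)$ when the support satisfies the Müntz condition. On a bounded sample space, that condition is also necessary for the rate $1/n$. For all families on a bounded interval, and for a class containing the normal family, we find the exact rate at every boundedly supported prior in terms of its orthogonal polynomials.

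AMS Classification: 62C12, 62C20.

Keywords: Empirical Bayes, regret, local minimax, adaptation, Müntz condition.

## 1. Introduction

Given $\theta$, let $X$ have the density
$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$
with $h$ positive and continuous. The parameter ranges over a Borel subset $\Omega$ of the natural parameter space and is drawn from an unknown prior $G$. All priors in this paper have a finite first moment. One must choose between $\theta\le\theta_0$ and $\theta>\theta_0$, and a wrong choice costs $|\theta-\theta_0|$. A test $\delta(x)$ is the probability of choosing $\theta>\theta_0$. Put
$$\alpha_G(x)=\int c(\theta)e^{\theta x}dG(\theta),\qquad f_G=\alpha_Gh,\qquad w_G=\theta_0\alpha_G-\alpha_G'.$$
The Bayes test is $\delta_G=1\{w_G\le0\}$. An empirical Bayes test may also use past observations $X_1,\dots,X_n$, which are i.i.d. from $f_G$ and independent of $(X,\theta)$. Its regret, or excess Bayes risk, is
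$$r(G,\delta)=E\int_a^b|\delta(x)-\delta_G(x)|\,|w_G(x)|\,h(x)\,dx. \tag{1.2}$$
The integral in (1.2) never exceeds $\int|\theta-\theta_0|dG$.

Gupta and Li (2001, Theorem 4.1) built a monotone empirical Bayes test (MEBT) from kernels of growing order. Its regret is $o((\ln n)^{3+\epsilon}/n)$ whenever $\delta_G$ is not constant. We show that the attainable rate depends on the prior, and that a single MEBT attains it at all such priors, in every family (1.1) (Theorem 4.1). The test uses half of the data to choose its kernel.

We then bound the rate by an explicit index of $G$ (Theorem 4.2) and prove lower bounds at a fixed prior (Theorems 5.1–5.3). For $N(\theta,1)$, for instance, the same test attains all of the following locally optimal rates.

| Prior | Optimal rate |
|---|---|
| normal with positive variance | $(\ln n)^{3/2}/n$ |
| uniform on an interval around $\theta_0$ | $(\ln n/\ln\ln n)^{3/2}/n$ |
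| mass $2^{-j}$ at $2^{-j}$, $j\ge1$, with $0<\theta_0<1/2$ | $(\ln n)^{3/4}/n$ |
| finitely many atoms, on both sides of $\theta_0$ | $1/n$ |

The empirical Bayes formulation is due to Robbins (1956). Polynomial rates for (1.1) were obtained by Johns and Van Ryzin (1972), Van Houwelingen (1976) and Karunamuni and Yang (1995). For the normal family, Liang (2000) and Pensky (2003) reached $O((\ln n)^{3/2}/n)$. Gupta and Li (2001, Remark 5.2) report that this is the optimal worst-case rate for monotone rules. The order $(\ln n)^3/n$ is familiar from estimating the derivative of an analytic density (Golubev and Levit (1996)), so our main contribution is the dependence on $G$ rather than the removal of $\epsilon$. The closest result of this kind that we know is by Zhang and Volgushev (2026). They obtain the parametric rate for the posterior mean in Gaussian and Poisson mixtures with finitely supported priors.

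Several of our tools are borrowed. The duality between linear estimators and a modulus of continuity comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Ignatiadis and Wager (2022) optimized a linear estimator over a pilot neighborhood to obtain empirical Bayes confidence intervals. Judging a procedure at each parameter by its hardest local alternative follows Cai and Low (2015). The entire function used for Lemma 6.3 is of the kind introduced for Müntz approximation by Luxemburg and Korevaar (1971).

Section 2 defines the benchmark and Section 3 describes the kernel. The test and its rates are in Section 4, and the lower bounds are in Section 5. Section 6 proves these results, using five lemmas proved in the Appendix.

## 2. Preliminary

We write $\varepsilon=n^{-1/2}$ and always take $n$ large. Unless it is called absolute, a constant $C$ may depend on the family, on $\theta_0$ and on $G$. It never depends on $n$, and it may change from line to line.

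Call $G$ *nondegenerate* if $w_G$ takes both signs. We have $w_G(x)=\alpha_G(x)(\theta_0-E[\theta|X=x])$, and the derivative of the posterior mean is the posterior variance. So for nondegenerate $G$, the function $w_G$ has a single zero $c_G$, with $w_G'(c_G)<0$, and $\delta_G=1\{x\ge c_G\}$.

Suppose $[x-R,x+R]\subset(a,b)$, and let $I_-,I_+\subset(a,b)$ be compact intervals adjoining it on the left and right. Since $1/c(\theta)=\int e^{\theta y}h(y)dy$,
$$c(\theta)e^{\theta x+R|\theta|}\le 1\Big/\min\Big(\int_{I_-}h,\int_{I_+}h\Big). \tag{2.1}$$
Hence $\alpha_G$ is analytic in $a<\operatorname{Re}z<b$. It is bounded, uniformly in $G$, when $\operatorname{Re}z$ stays in a compact subset of $(a,b)$.

Let $\mathcal F$ consist of the functions $1_I$ and $1_I\cdot(\min_Ih)/h$, where $I\subset(a,b)$ is a compact interval with rational endpoints. For distributions on $(a,b)$ put
$$d(\mathbb P,\mathbb P')=\sup_{\psi\in\mathcal F}\Big|\int\psi\,d(\mathbb P-\mathbb P')\Big|.$$
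As an argument of $d$, a prior stands for its marginal distribution. The distance $d$ lies between the Kolmogorov and $L^1$ distances. For every compact interval $I\subset(a,b)$,
$$\Big|\int_I(\alpha_H-\alpha_G)\Big|\le d(H,G)/\min_Ih. \tag{2.2}$$

The functions in $\mathcal F$ take values in $[0,1]$. They form a VC-subgraph class whose index has an absolute bound, since $(x,t)\mapsto(x,th(x))$ maps the subgraph of $u1_I/h$ onto that of $u1_I$. Let $\mathbb P_m$ be the empirical distribution of $m$ observations from $f_H$. The moment inequality for such classes (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1) gives
$$E[\sqrt m\,d(\mathbb P_m,H)]^j\le C(j),\qquad j\ge1, \tag{2.3}$$
where $C(j)$ depends on $j$ alone.

Let $\mathcal G_n$ be the set of priors with $\int|\theta|dH\le n$. Define
$$B_n(G)=\{H\in\mathcal G_n:d(H,G)\le\varepsilon\},\qquad \mathcal R_n(G)=\inf_\delta\sup_{H\in B_n(G)}r(H,\delta).$$
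The infimum is over all empirical Bayes tests, including nonmonotone tests and tests that depend on $G$. We call $\mathcal R_n(G)$ the *local minimax regret*. Some neighborhood is needed in any such benchmark, because $\delta_G$ has regret zero at $G$.

## 3. Fitted kernel method

The kernel will be fitted to a given prior $H$ and a given point $x$. Let
$$\Delta(H_1,H_2)=\int\frac{(f_{H_1}-f_{H_2})^2}{f_{H_1}+f_{H_2}},$$
which is jointly convex in $(H_1,H_2)$. Define the local modulus
$$\omega_n(H,x)=\sup\{w_{H_1}(x)-w_{H_2}(x):H_1,H_2\in B_n(H),\ \Delta(H_1,H_2)\le\varepsilon^2\}.$$
It is finite by (2.1). Write $E_HK=\int Kf_H$.

**Lemma 3.1.** *For each $H\in\mathcal G_n$ and $x\in(a,b)$ there is a bounded Borel function $K=K_{H,x}$ with the following property. For every $H'\in\mathcal G_n$, with $M=\max\{1,d(H,H')/\varepsilon\}$,*
$$|E_{H'}K-E_HK-w_{H'}(x)+w_H(x)|\le M\omega_n(H,x),\qquad E_{H'}K^2\le \tfrac12Mn\,\omega_n(H,x)^2.$$

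This is a localized variant of Theorem 1 of Polyanskiy and Wu (2019). Both bounds grow only linearly when $H'$ leaves $B_n(H)$. The ball therefore need not contain the true prior, and its radius needs no logarithmic enlargement.

## 4. MEBT for the general exponential family

Fix a sequence that is $d$-dense in $\mathcal G_n$; one exists because $L^1$ is separable. Let $m=\lfloor n/2\rfloor$, and form $\mathbb P_m$ from $X_1,\dots,X_m$. Let $\hat G$ be the first member of the sequence with
$$d(\hat G,\mathbb P_m)\le\inf_{H\in\mathcal G_n}d(H,\mathbb P_m)+\varepsilon.$$
Define $c_n$ by the first of the following cases that applies.

1. If some $H\in\mathcal G_n$ with $d(H,\hat G)\le n^{-2/5}$ has $w_H\le0$ everywhere, put $c_n=a$.
2. If some $H\in\mathcal G_n$ with $d(H,\hat G)\le n^{-2/5}$ has $w_H\ge0$ everywhere, put $c_n=b$.
3. Otherwise $\hat G$ is nondegenerate. With $\hat c=c_{\hat G}$ and $K=K_{\hat G,\hat c}$, put
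$$W_n=\frac1{n-m}\sum_{j>m}K(X_j)-E_{\hat G}K,\qquad \tilde c=\hat c-\frac{W_n}{w_{\hat G}'(\hat c)}. \tag{4.1}$$
Let $c_n$ be the point of $[\hat c-n^{-1/4},\hat c+n^{-1/4}]$ nearest to $\tilde c$.

The proposed test is $\delta_n(x)=1\{x\ge c_n\}$. It is measurable, since $\hat G$ takes countably many values. We bound its regret uniformly near $G$, through
$$r_n^*(G)=\sup_{H\in B_n(G)}r(H,\delta_n).$$
In the next three lemmas $G$ is nondegenerate and $\omega_n=\omega_n(G,c_G)$.

**Lemma 4.1.** *For an absolute constant $C_1$, $\ r_n^*(G)\le(C_1+o(1))\,h(c_G)\,\omega_n^2/|w_G'(c_G)|$.*

**Lemma 4.2.** *$\mathcal R_n(G)\ge(1/64+o(1))\,h(c_G)\,\omega_n^2/|w_G'(c_G)|$.*

To evaluate $\omega_n$ we use two indices of the prior. For $\lambda,A>0$, let $\mathcal P(\lambda,A)$ be the set of products
$$p(\theta)=\prod_j\Big(\frac{\theta-\theta_j}{\lambda+|\theta_j|}\Big)^2,\qquad\text{where }\ \sum_j\frac1{\lambda+|\theta_j|}\le A.$$
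The real sequence $(\theta_j)$ may be empty, finite or infinite, and may have repetitions. Each such $p$ is entire, with $|p(\zeta)|\le e^{2A|\zeta|}$. Let $\Lambda_n(G,A)$ be the least integer $\lambda\ge1$ for which some $p\in\mathcal P(\lambda,A)$ satisfies
$$\int p(\theta)e^{-A(\lambda+|\theta|)}dG(\theta)\le n^{-1/2}. \tag{4.2}$$
If $G$ has bounded support, also put
$$\kappa_k=\min\Big\{\int|\Pi|^2dG:\Pi\text{ monic of degree }k\Big\},\qquad k_n(G)=\min\{k\ge1:\kappa_k\le k!\,n^{-1/2}\}.$$
Thus $\kappa_k$ is the squared norm of the $k$th monic orthogonal polynomial of $G$. The minimizer can be taken with real zeros, since replacing zeros by their real parts does not increase $|\Pi|$ on $\mathbb R$.

**Lemma 4.3.** *For every sufficiently small fixed $A>0$, $\ \omega_n^2=O(\Lambda_n(G,A)^3/n)$.*

These lemmas give the main results.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every family (1.1), every nondegenerate prior $G$ and all sufficiently large $n$,*
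$$r(G,\delta_n)\le r_n^*(G)\le C_0\,\mathcal R_n(G).$$
*If $G$ is degenerate, then $r(G,\delta_n)=O(n^{-j})$ for every $j$.*

**Theorem 4.2.** *For every family (1.1), every nondegenerate $G$ and every sufficiently small $A>0$,*
$$r_n^*(G)=O(\Lambda_n(G,A)^3/n).$$
*In particular:*

(i) *$r_n^*(G)=O((\ln n)^3/n)$.*

(ii) *If $G$ has bounded support, then $r_n^*(G)=O(k_n(G)^3/n)=O((\ln n/\ln\ln n)^3/n)$.*

(iii) *$r_n^*(G)=O(1/n)$ if the support of $G$ is countable and satisfies the Müntz condition*
$$\sum_{\theta\in\operatorname{supp}G}\frac1{1+|\theta|}<\infty. \tag{4.3}$$

**Remark 4.1.** The test does not depend on $A$ or on any feature of $G$. The sample size from which Theorem 4.1 holds does depend on $G$ and on the family. The test is defined through optimization problems, and we make no claim about the cost of solving them.

## 5. Lower bounds

Let $G$ be nondegenerate. Our lower bounds need only one alternative, obtained by reweighting $G$. Define
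$$\rho_n(G)=\sup_{H\in B_n(G),\,H\le2G}\ \inf_\delta\ \max\{r(G,\delta),r(H,\delta)\}.$$
Then $\rho_n(G)\le\mathcal R_n(G)\le r_n^*(G)$. From now on write
$$x_0=c_G,\qquad d\mu_H(\theta)=c(\theta)e^{\theta x_0}dH(\theta).$$
The next lemma shows that if $\rho_n(G)$ is small, then $G$ is concentrated near the zeros of a certain function.

**Lemma 5.1.** *There are numbers $N_n$ with $1/C\le N_n^2\le Cn\rho_n(G)$, and real functions $K_n$ with $E_GK_n^2\le N_n^2$, such that*
$$P_n(\zeta)=\theta_0-\zeta-\int K_n(x)e^{\zeta(x-x_0)}h(x)dx \tag{5.1}$$
*satisfies $\int|P_n|\,d\mu_G\le2N_n\varepsilon$.*

Counting these zeros gives a converse to Theorem 4.2.

**Theorem 5.1.** *Let $(a,b)$ be bounded and $G$ nondegenerate. There is a constant $A'$ such that $\rho_n(G)\ge\Lambda_n(G,A')^3/(Cn)$.*

Say that the family has *type* $1$ if $(a,b)$ is bounded. Say that it has *type* $q>1$ if $(a,b)=\mathbb R$ and, with $\beta=q/(q-1)$,
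$$|x|^\beta/C-C\le-\ln h(x)\le C|x|^\beta+C.$$
The normal family has type $2$.

**Theorem 5.2.** *Let the family have type $q\ge1$, and let $G$ be nondegenerate.*

(i) *If $G$ has bounded support, then*
$$\rho_n(G)\asymp\mathcal R_n(G)\asymp r_n^*(G)\asymp k_n(G)^{3/q}/n.$$

(ii) *In all cases $r_n^*(G)=O((\ln n)^{3/q}/n)$. If $G$ has a density that is at least $e^{-C(1+|\theta|^q)}$ on $\mathbb R$, then $\rho_n(G)$, $\mathcal R_n(G)$ and $r_n^*(G)$ have exactly this order.*

**Theorem 5.3.** *Let $G$ be nondegenerate. Suppose that $(a,b)$ is bounded, or that $G$ has compact support in the interior of the natural parameter space. Then $\mathcal R_n(G)\asymp1/n$ if (4.3) holds, and $n\rho_n(G)\to\infty$ otherwise.*

**Remark 5.1.** Theorem 5.2 gives the table in Section 1. For a uniform prior, Legendre polynomials give $C^{-k}\le\kappa_k\le C^k$, so $k_n\asymp\ln n/\ln\ln n$. For the prior with mass $2^{-j}$ at $2^{-j}$, placing zeros at the first $k$ atoms gives $\kappa_k\le2^{-k^2}$. Every monic polynomial of degree $k$ has divided difference $1$ over the first $k+1$ atoms, whose gaps are at least $2^{-k-1}$. This gives $\kappa_k\ge e^{-Ck^2}$, so $k_n\asymp\sqrt{\ln n}$.

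**Remark 5.2.** Theorems 4.2 and 5.1 use different values of $A$, and we do not claim that the two indices have the same order for every prior. For families that have no type, such as the gamma family, $\delta_n$ is still optimal by Theorem 4.1. For those families we have not found a closed form for the rate in general.

## 6. Proofs

We twice use the minimax theorem of Fan (1953), in the following form. Let $K$ range over a compact convex set and $y$ over a convex set. If the real function $\Psi(K,y)$ is convex and lower semicontinuous in $K$ and affine in $y$, then $\min_K\sup_y\Psi=\sup_y\min_K\Psi$.

### 6.1. Some lemmas

Here $G$ is nondegenerate and $s=|w_G'(x_0)|$.

**Lemma 6.1.** (i) *On each compact subinterval of $(a,b)$, for all priors $H_1,H_2$,*
$$|w_{H_1}-w_{H_2}|+|w_{H_1}'-w_{H_2}'|\le C\,d(H_1,H_2)^{5/6}.$$

(ii) *Every $H$ with $d(H,G)\le3n^{-2/5}$ is nondegenerate. Uniformly over these $H$ and over $|x-x_0|\le2n^{-1/4}$,*
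$$c_H=x_0+O(n^{-1/3}),\qquad w_H'(x)=-s+O(n^{-1/4}).$$

For bounded $g(\theta)$, let $\|g\|_*$ be the $L^2(f_G)$ norm of $E[g(\theta)|X]$ under $G$. Call $g$ *feasible* if $|g|\le1/2$ and $\|g\|_*\le\varepsilon$. Put
$$\tau_n=\sup_{g\text{ feasible}}\int(\theta_0-\theta)g\,d\mu_G.$$

**Lemma 6.2.** *For each feasible $g$ there is $H\in B_n(G)$ with $H\le2G$, $\Delta(H,G)\le\varepsilon^2$ and $w_H(x_0)=\int(\theta_0-\theta)g\,d\mu_G$. Moreover $\omega_n\ge\tau_n\ge\varepsilon/C$.*

The next lemma is the main analytic step. The integral on its right side involves only $\mu$; the measure $\mu'$ is controlled through its positivity.

**Lemma 6.3.** *There is an absolute constant $L\ge1$ with the following property. Let $A\lambda\ge1$ and $p\in\mathcal P(\lambda,A)$. Let $\mu,\mu'$ be positive measures that integrate $e^{LA|\theta|}$, and put $D(z)=\int e^{\theta z}d(\mu'-\mu)$. Then for complex $|z|\le A$,*
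$$|D(z)|\le e^{LA\lambda}\Big\{\frac1A\max_{-LA\le x\le LA}\Big|\int_0^xD\Big|+\int p(\theta)e^{LA|\theta|}d\mu\Big\}.$$

**Lemma 6.4.** *Fix $R>0$ with $[x_0-R,x_0+R]\subset(a,b)$. Suppose that $\lambda\ge1$, and that $|\alpha_H(z)-\alpha_G(z)|\le e^\lambda\varepsilon$ for all $H\in B_n(G)$ and complex $|z-x_0|\le R$. Then $\omega_n\le C\lambda^{3/2}\varepsilon$, with $C$ independent of $\lambda$.*

**Lemma 6.5.** *Let the family have type $q$, and fix $T\ge1$. Then $P_n$ is entire. There are an integer $\lambda\ge\max(4,T)$ with $\lambda^3\le Cn\rho_n(G)$ and a point $t_0\in[0,\lambda]$ such that*
$$|P_n(\zeta)|\le C(\lambda^2+|\zeta|)e^{C|\operatorname{Re}\zeta|^q},\qquad |P_n(it_0)|\ge1,\qquad\int|P_n|e^{-C|\theta|^q}dG\le C\lambda^2\varepsilon.$$

### 6.2. Proof of Lemma 3.1

Write $\omega=\omega_n(H,x)$. Shrinking a pair $H_1,H_2\in B_n(H)$ toward its midpoint by a factor $t$ multiplies $\Delta$ by $t^2$. Hence
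$$w_{H_1}(x)-w_{H_2}(x)\le\omega\max(1,u),\qquad u=\sqrt{\Delta(H_1,H_2)}/\varepsilon. \tag{6.1}$$
Suppose $\omega>0$, and put $\gamma=\varepsilon^2/\omega$ and
$$\Psi(K;H_1,H_2)=w_{H_1}(x)-w_{H_2}(x)-E_{H_1}K+E_{H_2}K+\gamma(E_{H_1}K^2+E_{H_2}K^2).$$
Let $K$ range over the weak\* compact ball $\|K\|_\infty\le1/(2\gamma)$. The function $\Psi$ is lower semicontinuous in $K$, because $\int K^2f=\sup_{g\in L^\infty}\int(2gK-g^2)f$.

For a fixed pair, the minimum is attained at $K=(f_{H_1}-f_{H_2})/(2\gamma(f_{H_1}+f_{H_2}))$. By (6.1), it is at most $\omega\{\max(1,u)-u^2/4\}\le\omega$. Fan's theorem therefore gives one $K$ with $\Psi\le\omega$ for all pairs.

The pairs $(H,H')$, $(H',H)$ and $(H',H')$ now give the assertions for $H'\in B_n(H)$. If $\omega=0$, these hold with $K=0$ by (6.1). For general $H'$, apply them to $(1-1/M)H+H'/M\in B_n(H)$. ∎

### 6.3. Proof of Lemma 4.1

Let the data come from $H\in B_n(G)$. All estimates below are uniform in $H$. Put $M=\max\{1,d(\hat G,H)/\varepsilon\}$. Since $d(\hat G,H)\le2d(\mathbb P_m,H)+\varepsilon$, each moment of $M$ has an absolute bound by (2.3). In particular
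$$\Pr\{d(\hat G,H)>n^{-2/5}\}=O(n^{-j})\quad\text{for every }j. \tag{6.2}$$
The integral in (1.2) is at most $n+|\theta_0|$, so this event contributes $o(1/n)$ to the regret. We work on its complement $\mathcal E$, which depends only on $X_1,\dots,X_m$.

By Lemma 6.1(ii), case 3 of the construction applies and $\hat c-c_H=O(n^{-1/3})$. Hence $|c_n-c_H|\le|\tilde c-c_H|$ and $|c_n-x_0|\le2n^{-1/4}$. The same lemma gives
$$w_H(\hat c)/w_{\hat G}'(\hat c)=(\hat c-c_H)(1+O(n^{-1/4})).$$
Substituting in (4.1),
$$\tilde c-c_H=-\frac{W_n-w_H(\hat c)}{w'_{\hat G}(\hat c)}+O(n^{-7/12}). \tag{6.3}$$
Since $w_{\hat G}(\hat c)=0$ and $n-m\ge n/2$, Lemma 3.1 gives
$$E[(W_n-w_H(\hat c))^2\mid X_1,\dots,X_m]\le(M^2+M)\,\omega_n(\hat G,\hat c)^2. \tag{6.4}$$

Every member of $B_n(\hat G)$ lies within $(M+2)\varepsilon$ of $G$. So the map $H'\mapsto G+(H'-G)/(M+2)$ sends $B_n(\hat G)$ into $B_n(G)$. By convexity it does not increase $\Delta$. Therefore
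$$\omega_n(\hat G,\hat c)\le(M+2)\,\omega_n(G,\hat c)\le(M+2)(\omega_n+O(n^{-2/3})). \tag{6.5}$$
The last step uses Lemma 6.1(i) and $\hat c-x_0=O(n^{-1/3})$.

On $\mathcal E$, the integral in (1.2) equals $(1+o(1))\,s\,h(x_0)(c_n-c_H)^2/2$. Combining this with (6.3)–(6.5) and $\omega_n\ge\varepsilon/C$ gives
$$r(H,\delta_n)\le(1+o(1))\frac{h(x_0)\,\omega_n^2}{2s}\,E[(M^2+M)(M+2)^2].$$
The expectation has an absolute bound. ∎

### 6.4. Proof of Lemma 4.2

Take $H_1,H_2\in B_n(G)$ with $\Delta(H_1,H_2)\le\varepsilon^2$ and $u=|w_{H_1}(x_0)-w_{H_2}(x_0)|\ge\varepsilon/C$. Lemma 6.1(ii) gives $s(c_{H_i}-x_0)=w_{H_i}(x_0)+O(n^{-7/12})$. Hence $|c_{H_1}-c_{H_2}|=(1+o(1))u/s$.

The two Bayes tests disagree on the interval $I$ between $c_{H_1}$ and $c_{H_2}$. So for any test and any data, the two integrals in (1.2) sum to at least
$$\int_I\min(|w_{H_1}|,|w_{H_2}|)\,h=(1+o(1))\frac{h(x_0)u^2}{4s}.$$
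Also $\int\sqrt{f_{H_1}f_{H_2}}\ge1-\Delta/2$. Le Cam's inequality gives
$$\int\min(f_{H_1}^{\otimes n},f_{H_2}^{\otimes n})\ge\tfrac12\Big(1-\frac1{2n}\Big)^{2n}\ge\tfrac18.$$
Thus
$$\inf_\delta\max_i r(H_i,\delta)\ge(1+o(1))\frac{h(x_0)u^2}{64s}. \tag{6.6}$$
Now let $u$ approach $\omega_n$. ∎

### 6.5. Proof of Lemma 4.3

Take $A$ with $[x_0-(L+1)A,\,x_0+(L+1)A]\subset(a,b)$, and put $\lambda=\max\{\Lambda_n(G,A),1/A\}$. Increasing $\lambda$ with the zeros fixed preserves (4.2) and the condition on their sum. So some $p\in\mathcal P(\lambda,A)$ satisfies (4.2).

By (2.1), $e^{LA|\theta|}d\mu_H\le Ce^{-A|\theta|}dH$ for every $H$. In particular $\int pe^{LA|\theta|}d\mu_G\le Ce^{A\lambda}\varepsilon$.

For $H\in B_n(G)$, apply Lemma 6.3 with $\mu=\mu_G$ and $\mu'=\mu_H$, and bound the first term by (2.2). This gives $|\alpha_H(z)-\alpha_G(z)|\le e^{C\lambda}\varepsilon$ for $|z-x_0|\le A$. Lemma 6.4 completes the proof. ∎

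### 6.6. Proofs of Theorems 4.1 and 4.2

For nondegenerate $G$, Theorem 4.1 follows from Lemmas 4.1 and 4.2.

Let $G$ be degenerate. The bound (6.2) holds for any true prior in $\mathcal G_n$, so we may assume $d(\hat G,G)\le n^{-2/5}$. If $w_G\le0$ everywhere, case 1 applies. Otherwise $w_G\ge0$ everywhere and $w_G>0$ somewhere. Then Lemma 6.1(i) excludes case 1, and case 2 applies. In both situations the integral in (1.2) is zero.

The first assertion of Theorem 4.2 follows from Lemmas 4.1 and 4.3. It remains to bound $\Lambda_n$.

(i) The empty product satisfies (4.2) when $\lambda\ge(\ln n)/(2A)$.

(ii) Put $k=k_n(G)$ and $\lambda=\lceil1/A\rceil k$. Use the $k$ zeros of the minimizer defining $\kappa_k$. Then $p\in\mathcal P(\lambda,A)$ and $\int p\,dG\le\kappa_k/k^{2k}\le\varepsilon$. Since $\kappa_k\le C^k$ for all $k$, we have $k_n(G)=O(\ln n/\ln\ln n)$.

(iii) Use the support points as zeros. By dominated convergence, $\sum_j1/(\lambda+|\theta_j|)\le A$ for some fixed $\lambda$. The integral in (4.2) is then zero. ∎

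### 6.7. Proof of Lemma 5.1

Put $N_n=\tau_n/\varepsilon$. Lemma 6.2 and (6.6) give $1/C\le N_n^2\le Cn\rho_n(G)$. Any $g$ with $|g|\le1/2$ becomes feasible after division by $\max(1,\|g\|_*/\varepsilon)$. Hence
$$\int(\theta_0-\theta)g\,d\mu_G-N_n\|g\|_*\le\tau_n.$$
The left side is the minimum, over the weakly compact ball $E_GK^2\le N_n^2$, of
$$\int(\theta_0-\theta)g\,d\mu_G-E[g(\theta)K(X)].$$
By Fubini's theorem this expression equals $\int gP\,d\mu_G$, where $P$ is formed from $K$ as in (5.1). Fan's theorem gives one $K_n$ with $\int gP_n\,d\mu_G\le\tau_n$ for all $|g|\le1/2$. Take $g=\frac12\operatorname{sign}P_n$. ∎

For later use, the Cauchy–Schwarz inequality gives
$$|P_n(\zeta)-\theta_0+\zeta|\le N_nV(\operatorname{Re}\zeta)^{1/2},\qquad V(u)=\int e^{2u(x-x_0)}\frac{h(x)}{\alpha_G(x)}dx. \tag{6.7}$$
Also, $P_n$ is analytic in any open vertical strip on which $V$ is finite.

### 6.8. Proof of Theorem 5.1

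Take $\lambda,t_0$ from Lemma 6.5, with $q=1$. For a large constant $C_2$, the function
$$g(v)=P_n(v-\lambda)\,e^{-C_2(v+\lambda)}/(v+\lambda)$$
satisfies $|g|\le1$ on $\operatorname{Re}v>0$. At $v_0=\lambda+it_0$ we have $|g(v_0)|\ge e^{-C\lambda}$.

Let $v_1,v_2,\dots$ be the zeros of $g$ in this half-plane. The Riesz factorization gives
$$|g(v)|=e^{-U(v)}\prod_j\chi_j(v),\qquad\chi_j(v)=\frac{|v-v_j|}{|v+\bar v_j|},$$
with $U\ge0$ harmonic. Since $U(v_0)\le C\lambda$, Harnack's inequality gives $U(v)\le Cv$ for real $v\ge\lambda$. Moreover
$$-2\ln\chi_j(v_0)\ge1-\chi_j(v_0)^2=4\lambda\operatorname{Re}v_j/|v_0+\bar v_j|^2.$$
Summing over $j$ gives
$$\sum_j\frac{\operatorname{Re}v_j}{(\lambda+|v_j|)^2}\le C. \tag{6.8}$$

Let $v=\lambda+\theta$ with $\theta\ge0$. We split the zeros into two groups.

If $\operatorname{Re}v_j<(\lambda+|v_j|)/8$, then $|v-v_j|^2\ge(\lambda+|v_j|)^2/4$. We have $\chi_j(v)^{-2}=1+4v\operatorname{Re}v_j/|v-v_j|^2$. So by (6.8), the product of these $\chi_j(v)$ is at least $e^{-Cv}$.

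For the remaining zeros put $\theta_j=|v_j|-\lambda$ and $\ell_j=\lambda+|\theta_j|$. Then $\ell_j\ge\max(\lambda,|v_j|)$, and (6.8) gives $\sum1/\ell_j\le C$. Also
$$\chi_j(v)\ge\frac{|\theta-\theta_j|}{v+|v_j|}\ge\frac{|\theta-\theta_j|}{\ell_j}\,e^{-v/\ell_j}.$$

These $\theta_j$ therefore define $p_+\in\mathcal P(\lambda,C)$ with $p_+(\theta)^{1/2}\le e^{C(\lambda+\theta)}|P_n(\theta)|$ for $\theta\ge0$. The same argument applied to $P_n(-\zeta)$ gives a product $p_-$ for $\theta\le0$. Since $p_\pm\le e^{C|\theta|}$, the product $p=p_+p_-\in\mathcal P(\lambda,C)$ satisfies
$$p(\theta)\le e^{C(\lambda+|\theta|)}|P_n(\theta)|,\qquad\theta\in\mathbb R.$$
By the last inequality of Lemma 6.5, (4.2) holds with a large constant $A'$ in place of $A$. Hence $\Lambda_n(G,A')^3\le\lambda^3\le Cn\rho_n(G)$. ∎

### 6.9. Proof of Theorem 5.2

In case (i), let $\operatorname{supp}G\subset[-T,T]$ with $T\ge1$.

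*Lower bounds.* Take $\lambda,t_0$ from Lemma 6.5. On the disc $|\zeta-it_0|\le8\lambda$ we have $|P_n|\le e^{C\lambda^q}$. Let $\Pi$ be the monic polynomial whose zeros are those of $P_n$ in $|\zeta-it_0|<4\lambda$. By Jensen's formula, its degree $m$ is at most $C\lambda^q$.

Put $g=(4\lambda)^mP_n/\Pi$. By the maximum principle, $|g|\le e^{C\lambda^q}$ on the larger disc. Also $|g(it_0)|\ge1$, and $g$ has no zeros in the smaller disc. Harnack's inequality gives $|g|\ge e^{-C\lambda^q}$ on $|\zeta-it_0|\le2\lambda$, which contains $[-\lambda,\lambda]$. By Lemma 6.5,
$$\int_{[-\lambda,\lambda]}|\Pi|\,dG\le\lambda^me^{C\lambda^q}\varepsilon. \tag{6.9}$$

In case (i), $|\Pi|\le(6\lambda)^m$ on the support. So (6.9) gives $\kappa_m\le\lambda^{C\lambda^q}\varepsilon$. Let $k=\lceil C_3\lambda^q\rceil$ with $C_3$ large. Multiplying by $\theta^{k-m}$, we obtain
$$\kappa_k\le T^{2k}\kappa_m\le(T^2\lambda)^k\varepsilon\le(k/e)^k\varepsilon\le k!\,\varepsilon.$$
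Thus $k_n(G)\le C\lambda^q$.

Now assume the density condition in (ii). For each complex $\zeta$, the average of $\ln|\theta-\zeta|$ over $[-\lambda,\lambda]$ is at least $\ln(\lambda/e)$. By Jensen's inequality, the left side of (6.9) is at least $e^{-C\lambda^q}(\lambda/e)^m$. Thus $\ln n\le C\lambda^q$.

Since $\lambda^3\le Cn\rho_n(G)$, both lower bounds follow.

*Upper bounds.* For $q=1$ these are contained in Theorem 4.2, so let $q>1$. Put $k=k_n(G)$ in case (i) and $k=\ln n$ in case (ii). Fix an integer $j\ge\max(4,q)$, and put $\lambda=k^{1/q}$ and $A=jk^{1/\beta}$, so that $A\lambda=jk$.

For $H\in B_n(G)$, let $D(z)=\alpha_H(x_0+z)-\alpha_G(x_0+z)$ and $\Phi(z)=\int_0^zD$. By (2.2),
$$|\Phi(x)|\le\varepsilon e^{C(1+|x|^\beta)},\qquad x\in\mathbb R. \tag{6.10}$$
We claim that
$$|D(z)|\le e^{Ck}\varepsilon,\qquad|z|\le A. \tag{6.11}$$
In case (ii), this follows from (2.1) and $1=e^{k/2}\varepsilon$. In case (i), form $p\in\mathcal P(\lambda,A)$ from the $k$ zeros of the minimizer defining $\kappa_k$, together with $(j-1)k$ zeros at the origin. Then
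$$\int p\,dG\le\lambda^{-2jk}T^{2jk}k!\,\varepsilon\le T^{2jk}\varepsilon.$$
Lemma 6.3 and (6.10) give (6.11).

Let $U$ be the Poisson integral of $1+\min(|x|,A)^\beta$ in the upper half-plane. On the semicircle $|z|=A$, the set $\{|x|\ge A\}$ has harmonic measure $1/2$. So $U\ge A^\beta/2$ there. By (6.10) and (6.11), $\ln|\Phi/\varepsilon|\le CU$ on the boundary of the half-disc, and hence inside it.

For $|z|\le2$,
$$U(z)\le C+C\int_4^\infty\frac{\min(x,A)^\beta}{x^2}dx\le CA^{\beta-1}\le C\lambda.$$
By symmetry and Cauchy's estimate, $|D(z)|\le e^{C\lambda}\varepsilon$ for $|z|\le1$. Lemmas 6.4 and 4.1 now give $r_n^*(G)\le C\lambda^3/n$. ∎

### 6.10. Proof of Theorem 5.3

If (4.3) holds, the result follows from Theorem 4.2(iii) and Lemma 5.1.

Conversely, suppose that $n\rho_n(G)$ is bounded along a subsequence. Along a further subsequence, $K_n$ converges weakly in $L^2(f_G)$ to some $K$. Form $P$ from $K$ by (5.1). For every bounded $g$,
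$$\int gP\,d\mu_G=\lim\int gP_n\,d\mu_G=0.$$
So $P=0$ $G$-almost everywhere. The bound (6.7) holds for $P$ with a constant in place of $N_n$. Thus $P(\zeta)+\zeta$ is bounded on each vertical line where $V$ is finite, and $P$ does not vanish identically on such a line.

If $(a,b)$ is bounded, then $V(u)\le Ce^{C|u|}$, as shown in the proof of Lemma 6.5. So $P$ is entire and vanishes on the support of $G$. The functions $P(\pm\zeta)e^{-C\zeta}/(1+\zeta)$ are bounded on $\operatorname{Re}\zeta>0$. The Blaschke condition gives $\sum1/|\theta|<\infty$ over the real zeros with $|\theta|\ge1$. There are finitely many other real zeros, so (4.3) holds.

In the other case, let $[\theta_-,\theta_+]$ be the convex hull of the support. For each $\eta>0$, we have $\alpha_G(x)\ge e^{(\theta_+-\eta)x}/C$ for $x\ge0$, and $\alpha_G(x)\ge e^{(\theta_-+\eta)x}/C$ for $x\le0$. Choose $\eta$ so that $\theta_--3\eta$ and $\theta_++3\eta$ lie in the natural parameter space. Then $V$ is finite on $(\theta_--\eta,\theta_++\eta)$. Hence $P$ has finitely many zeros in $[\theta_-,\theta_+]$, and the support is finite. ∎

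## Appendix

**Proof of Lemma 6.1.** On the given interval, let $\Phi$ be the primitive of $\alpha_{H_1}-\alpha_{H_2}$ that vanishes at the left endpoint. Write $d=d(H_1,H_2)$. By (2.2), $\|\Phi\|_\infty\le Cd$, and by (2.1), $\|\Phi^{(18)}\|_\infty\le C$. The Landau–Kolmogorov inequality on an interval states that
$$\|\Phi^{(j)}\|_\infty\le C\big(t^{-j}\|\Phi\|_\infty+t^{18-j}\|\Phi^{(18)}\|_\infty\big),\qquad0<t\le1.$$
Taking $t=d^{1/18}$ and $j\le3$ gives (i).

For (ii), both $w_H-w_G$ and $w_H'-w_G'$ are $O(n^{-1/3})$ near $x_0$. The assertions follow because $w_G$ is smooth, $w_G(x_0)=0$ and $w_G'(x_0)=-s<0$. ∎

**Proof of Lemma 6.2.** Put $\bar g=\int g\,dG$ and $dH=(1+g-\bar g)dG$. This is a prior with $H\le2G$, so $H\in\mathcal G_n$. Since $f_H/f_G-1=E[g|X]-\bar g$, we have $\int(f_H-f_G)^2/f_G\le\varepsilon^2$. This bounds both $\Delta(H,G)$ and $d(H,G)^2$.

The formula for $w_H(x_0)$ follows from $w_G(x_0)=0$, and it gives $\omega_n\ge\tau_n$. The choice $g=\frac\varepsilon2\operatorname{sign}(\theta_0-\theta)$ gives $\tau_n\ge\varepsilon/C$. ∎

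**Proof of Lemma 6.3.** All constants in this proof are absolute. Replacing $(\theta,z,A)$ by $(\theta/\lambda,\lambda z,\lambda A)$, we may assume $\lambda=1$ and $A\ge1$. Put $\ell_j=1+|\theta_j|$ and $S(u)=\sinh(u)/u$. We use two sets of elementary bounds. First,
$$|S(u)|\le e^{|u|},\qquad|S(it)|^2\le(1+t^2/4)^{-1}\quad(t\in\mathbb R). \tag{A.1}$$
Second,
$$|S(u)|\ge\max\{e^{-C|u|},\,e^{|u|/2-C}\}\quad\text{if }|\operatorname{Im}u|\le2+|\operatorname{Re}u|. \tag{A.2}$$
For (A.2), note that $S(0)=1$, that $S$ has no zeros in this region, and that $|\operatorname{Re}u|\ge(|u|-2)/\sqrt2$ there.

*Step 1: an auxiliary function.* Let $m=\lceil C_4A\rceil$, where $C_4\ge3$ is chosen below. Put $\sigma=m+6A$ and
$$F(\zeta)=S(\zeta)^m\,p(\zeta)\prod_jS(2\zeta/\ell_j)^2.$$
This function is entire, and $|F(\zeta)|\le e^{\sigma|\zeta|}$. On the real axis, $0\le F\le pe^{\sigma|\theta|}$. Since $|it-\theta_j|^2/\ell_j^2\le1+t^2/\ell_j^2$, (A.1) gives
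$$|F(it)|\le(1+t^2/4)^{-3/2}.$$

For $\tau\in\{1/2,1\}$ let $U_\tau=\{|\operatorname{Im}\zeta|<\tau+|\operatorname{Re}\zeta|\}$, with positively oriented boundary $\Gamma_\tau$. On the closed region between $\Gamma_{1/2}$ and $\Gamma_1$,
$$|\zeta-\theta_j|/\ell_j\ge\max\{1/3,\ 1-3|\zeta|/\ell_j\}\ge e^{-6|\zeta|/\ell_j}.$$
Together with (A.2), this gives $\ln|F(\zeta)|\ge m|\zeta|/2-Cm-CA|\zeta|$ there. Fix $C_4$ so large that, on this region,
$$|F(\zeta)|\ge e^{(A+1)|\zeta|-CA}. \tag{A.3}$$

*Step 2: interpolation at the zeros of $F$.* We use a form of Hermite's contour formula. Fix $|z|\le A$. For complex $\theta\notin\Gamma_\tau$ put
$$Q_\tau(\theta)=\frac1{2\pi i}\int_{\Gamma_\tau}\frac{e^{\zeta z}\,d\zeta}{F(\zeta)(\zeta-\theta)},\qquad Y_\tau(\theta)=e^{\theta z}1_{U_\tau}(\theta)-F(\theta)Q_\tau(\theta).$$
By (A.3), $|Q_\tau(\theta)|\le e^{CA}/\operatorname{dist}(\theta,\Gamma_\tau)$.

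By the residue theorem, $Q_1-Q_{1/2}$ equals $e^{\theta z}/F(\theta)$ between the contours and zero elsewhere off the contours. So $Y_1=Y_{1/2}$ wherever both are defined. Each is analytic off its own contour, and the contours are disjoint. Together they define an entire function $Y$.

Every point is at distance at least $1/6$ from one of the contours. Hence
$$|Y(\theta)|\le e^{A|\theta|}1_{U_1}(\theta)+e^{CA}|F(\theta)|,\qquad\theta\in\mathbb C.$$
On the real axis,
$$|e^{\theta z}-Y(\theta)|\le e^{CA}F(\theta). \tag{A.4}$$

*Step 3: conclusion.* Both $F$ and $Y$ have exponential type at most $\sigma$. At $it$, both are bounded by $e^{CA}(1+|t|)^{-3}$. By the Paley–Wiener theorem, each has the form $\int e^{\theta x}\varphi(x)dx$, where $\varphi\in C^1(\mathbb R)$ vanishes outside $[-\sigma,\sigma]$ and $|\varphi'|\le e^{CA}$.

Put $\eta=\max_{|x|\le\sigma}|\int_0^xD|$ and take $L\ge\sigma/A$. Fubini's theorem and integration by parts give
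$$\Big|\int F\,d(\mu'-\mu)\Big|+\Big|\int Y\,d(\mu'-\mu)\Big|\le e^{CA}\eta.$$
By (A.4) and the positivity of $\mu$ and $\mu'$,
$$|D(z)|\le e^{CA}\eta+e^{CA}\int F\,d(\mu'+\mu)\le e^{CA}\Big(\eta+\int F\,d\mu\Big).$$
Since $F\le pe^{\sigma|\theta|}$ and $\sigma\le CA$, the lemma holds for a large absolute $L$. ∎

**Proof of Lemma 6.4.** Take $H_1,H_2\in B_n(G)$ with $\Delta(H_1,H_2)\le\varepsilon^2$, and put $D(z)=\alpha_{H_1}(x_0+z)-\alpha_{H_2}(x_0+z)$. The ratio $(f_{H_1}+f_{H_2})/h^2$ is uniformly bounded on $[x_0-R,x_0+R]$. Hence $\int_{-R}^RD^2\le C\varepsilon^2$.

Let $D_m$ be the Taylor polynomial of $D$ of degree $m=\lceil2\lambda\rceil$. By Cauchy's estimate, $|D-D_m|\le2e^\lambda2^{-m}\varepsilon\le2\varepsilon$ on $[-R/2,R/2]$. So the $L^2$ norm of $D_m$ on that interval is at most $C\varepsilon$.

The orthonormal Legendre polynomials $e_j$ of the interval satisfy $|e_j(0)|\le C$ and $|e_j'(0)|\le Cj$. Expanding $D_m$ and using the Cauchy–Schwarz inequality gives $|\theta_0D(0)-D'(0)|\le Cm^{3/2}\varepsilon$. ∎

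**Proof of Lemma 6.5.** For a family of type $q$,
$$\int e^{u(x-x_0)}h(x)dx\le Ce^{C|u|^q},\qquad u\in\mathbb R. \tag{A.5}$$
For $q>1$ this follows from Young's inequality. For $q=1$ it holds because $(a,b)$ is bounded and (1.1) forces $h$ to be integrable. Hence $d\mu_G\ge C^{-1}e^{-C|\theta|^q}dG$.

The posterior mean at $x_0$ is $\theta_0$, so Jensen's inequality gives $\alpha_G(x)\ge\alpha_G(x_0)e^{\theta_0(x-x_0)}$. With (A.5), this yields $V(u)\le Ce^{C|u|^q}$, and $P_n$ is entire.

Put $\lambda=\lceil C_5(1+N_n)^{2/3}\rceil$ with $C_5\ge\max(4,T)$. Then $N_n\le\lambda^2$ and $\lambda^3\le Cn\rho_n(G)$. The first and third inequalities follow from (6.7) and Lemma 5.1.

For the second, write $y=x-x_0$. Then
$$\frac1\lambda\int_0^\lambda\operatorname{Im}P_n(it)\,dt=-\frac\lambda2-\int K_n(x)\frac{1-\cos\lambda y}{\lambda y}h(x)\,dx.$$
The function $h/\alpha_G$ is integrable, and it is bounded near $x_0$. So the last integral has absolute value at most
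$$N_n\Big(\int\min\{1,4(\lambda y)^{-2}\}\frac h{\alpha_G}\Big)^{1/2}\le CN_n\lambda^{-1/2}.$$
This is at most $\lambda/4$ when $C_5$ is large. Thus $|P_n(it_0)|\ge\lambda/4\ge1$ for some $t_0\in[0,\lambda]$. ∎
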